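# The Large-Sample Limit of Local-Learning-Based Feature Selection: A Sharp Window of Kernel Widths

Claude

*Autonomous unpublished manuscript*

## Abstract

The feature-selection algorithm of Sun, Todorovic, and Goodison alternates between finding neighbors in a weighted feature space and refitting the weights. The weights set the size of the neighborhoods, so the algorithm decides for itself how local it is. We ask when it can settle on a local solution, one whose neighborhoods shrink while the number of samples in them grows, and what its weights then estimate. We answer both questions for $N$ samples from smooth positive class densities on a $d$-dimensional cube, under an explicit relevance condition on the features. A stable local solution exists for kernel widths between $4\kappa/(d+1)$ and $4\kappa/d$, where $\kappa\in(0,1)$ measures class separation, and none exists below or above this window. Its weights grow as $N^{1/(d+2)}$ with explicit constants. In a logistic model with uniform features, they are asymptotically proportional to the absolute regression coefficients. Above the window no choice of penalty restores stability, and from six times its lower endpoint onward the algorithm has chaotic trajectories. These results come from a limit recursion that depends on the distribution only through $d$ and $\kappa$.

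**Index Terms**—Feature selection; local learning; kernel width; fixed-point recursion; large-sample limit

## 1 INTRODUCTION

Feature weights are often read as measurements of relevance, so it matters what they measure. This is hard to say for a method that is defined by a recursion and has no single objective function. A well-known example is the algorithm of Sun, Todorovic, and Goodison [1]. Given a weight vector $\mathbf w$, it computes kernel-averaged distances from each sample to the two classes. It then obtains a new weight vector by $\ell_1$-regularized logistic regression on the differences of these distances, and repeats.

The method rests on the idea that a nonlinear problem looks linear in a small neighborhood. The user, however, does not control the neighborhood. With kernel width $\sigma$, the bandwidth along feature $j$ is $\sigma/w_j$, and $w_j$ is an output. The convergence theorem of [1] asserts a unique limit once $\sigma$ exceeds a data-dependent value $\sigma^*$, but says nothing about the bandwidths at that limit. We therefore ask: *as the sample grows, can the algorithm converge and remain local, and if so, to what?*

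We show that it can, in a narrow and explicit range of kernel widths. Two effects determine the answer. The variation of the class densities pushes the weights up, with a strength that fades as the neighborhoods shrink. Sampling error within the neighborhoods multiplies the weights by $\sigma_0/\sigma$ at each step, for a constant $\sigma_0$ that we compute. When $\sigma>\sigma_0$, the two effects balance at exactly one local fixed point. When $\sigma>(1+1/d)\sigma_0$, the recursion overcorrects the ratios between the weights, and this fixed point is unstable. For still larger widths there are infinitely many cycles. In particular, $\sigma^*$ must tend to infinity with the sample size, even for a logistic model with two features.

Section 2 reviews related work. Section 3 states the main results and derives them from an expansion of the optimality conditions. Section 4 works out examples, including data with many irrelevant features. Section 5 proves the expansion, and Section 6 discusses the scope of the results.

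## 2 LITERATURE REVIEW

The algorithm of [1] descends from RELIEF [2], whose behavior is studied in [3], and from Simba [4] and I-RELIEF [5]. The closest results to ours are the convergence theorems of [1] and [5]. They fix the data set and let the kernel width grow. The generalization bounds of [1] and [4] do concern growing samples, but they hold uniformly over a set of candidate solutions and do not identify the one returned.

More is known when the weights optimize one criterion. Liu and Ruan [6] and Ruan, Liu, and Jordan [7] determine which features appear at stationary points of kernel objectives. Hall, Li, and Racine [8] and Conn and Li [9] analyze bandwidths chosen by cross validation. Kpotufe et al. [10] set the weights directly to estimated norms of partial derivatives. None of these analyses involves the stability of a refitting step.

Recursions that relearn a metric have been studied for recursive feature machines [11], [12]. Cheng et al. [13] find the exact limiting dynamics of the linear version and show that finite-sample trajectories follow it. Kokot et al. [14] analyze a continuum recursion for a local smoother with a prescribed bandwidth schedule. We share with these papers the plan of passing to a deterministic recursion. In our problem the bandwidth is not prescribed, and sampling error survives in the limit. The fixed point that we find disappears if sample averages are replaced by population averages.

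Refitting a model to data that depend on the previous model is also the subject of performative prediction [15]. Chaos [16] and computational hardness [17] are known there for models with a specified feedback mechanism. Here the samples are independent, and the feedback has to be derived from the algorithm. To our knowledge, neither a large-sample limit of the weights nor a sharp large-sample stability threshold has been obtained for the algorithm of [1].

## 3 OUR RESULTS

Let $Z_n=(\mathbf x_n,y_n)$, $1\le n\le N$, be independent samples in $[0,1]^d\times\{\pm1\}$, with $d\ge2$ fixed and $P(\mathbf x\in A,\,y=\pm1)=\int_Ap_\pm$. We assume that $p_+$ and $p_-$ are positive and twice continuously differentiable on the closed cube. Integrals are over the cube unless stated otherwise, $\otimes$ is the element-wise product, and $s(z)=1/(1+e^{-z})$.

For $\mathbf w\ge0$, the algorithm of [1] computes

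$$\bar{\mathbf z}_n(\mathbf w)=\sum_{i:\,y_i\ne y_n}P_{ni}|\mathbf x_n-\mathbf x_i|-\sum_{i\ne n:\,y_i=y_n}P_{ni}|\mathbf x_n-\mathbf x_i|. \tag{1}$$

Here the absolute value is element-wise, and $P_{ni}\propto\exp(-\mathbf w^T|\mathbf x_n-\mathbf x_i|/\sigma)$ is normalized separately in each sum. The next weight vector is an element of

$$T(\mathbf w)=\arg\min_{\mathbf v\ge0}\ \sum_{n=1}^N\log\left(1+e^{-\mathbf v^T\bar{\mathbf z}_n(\mathbf w)}\right)+\lambda\|\mathbf v\|_1. \tag{2}$$

The width $\sigma>0$ is fixed, and $\lambda>0$ may depend on $N$. A *fixed point* satisfies $\mathbf w\in T(\mathbf w)$.

Let $g=\log(p_+/p_-)$ and $M=\int\cosh g$. Define

$$\kappa=\frac{M-1}{M+1},\qquad \nu=\frac{2(M+1)}{4^d},\qquad \sigma_0=\frac{4\kappa}{d+1},\qquad \sigma_1=\frac{4\kappa}{d}, \tag{3}$$

and

$$a_j=\int(p_+-p_-)\left(\frac{\partial_j^2p_-}{p_-}-\frac{\partial_j^2p_+}{p_+}\right)+\gamma\int\partial_j\big((p_+-p_-)\,\partial_jg\big), \tag{4}$$

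where $\gamma=\sum_{k\ge1}2^{-k}(k^{-1}+k^{-2})\approx1.275$. The number $a_j$ is the relevance of feature $j$ as the algorithm sees it. **We assume throughout that every $a_j$ is positive.** This implies $0<\kappa<1$. Section 4.1 verifies the assumption for two families of distributions.

**Definition 1.** *Fix any $\delta\in(0,1/(d+2))$. A weight vector is* local *if $w_j\ge N^\delta$ for all $j$ and $w_1\cdots w_d\le N^{1-\delta}$. A fixed point is* stable *if, for each of its neighborhoods, all trajectories starting sufficiently close remain in that neighborhood and converge to the point. It is* unstable *if it has a neighborhood that is left by all trajectories from certain arbitrarily close starting points.*

Locality is the usual requirement of kernel estimation, with an arbitrarily small power of $N$ to spare: the bandwidths tend to zero, and the number of samples per neighborhood tends to infinity.

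**Theorem 1.** *Let $\lambda=o(N^{(d-1)/(d+2)})$, which includes every constant $\lambda$. The following statements hold with probability tending to one.*

1. *If $\sigma<\sigma_0$, there is no local fixed point.*
2. *If $\sigma>\sigma_0$, there is exactly one local fixed point $\hat{\mathbf w}$. Moreover, $\hat w_j/w_j^*\to1$ in probability, where*
$$w_j^*=\sigma\sqrt{a_j}\left(\frac{16N}{\nu(d+1)(\sigma-\sigma_0)\sqrt{a_1\cdots a_d}}\right)^{1/(d+2)}. \tag{5}$$
3. *This fixed point is stable if $\sigma_0<\sigma<\sigma_1$ and unstable if $\sigma>\sigma_1$.*

Tuning the penalty, even on the data, cannot remove the instability.

**Theorem 2.** *Let $\sigma>\sigma_1$. With probability tending to one, for all $\lambda>0$ simultaneously, every local fixed point is unstable.*

Since $\sigma_1<4/d$, Theorem 2 applies to every $\sigma\ge2$ and every distribution under consideration.

Both theorems follow from an expansion of the optimality conditions of (2). Put

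$$\mathbf u=\mathbf w/\sigma,\qquad h=\max_j u_j^{-1},\qquad \varepsilon=u_1\cdots u_d/N,\qquad \boldsymbol\zeta_n=\mathbf u\otimes\bar{\mathbf z}_n(\mathbf w).$$

Thus $h$ is the largest bandwidth, and $1/\varepsilon$ is the order of the number of neighbors. Write $\mathbf v=\mathbf t\otimes\mathbf w$. The gradient in $\mathbf t$ of the objective in (2) is $-\sigma N\,\mathbf G_N$, where

$$\mathbf G_N(\mathbf t,\mathbf u)=\frac1N\sum_n s(-\sigma\mathbf t^T\boldsymbol\zeta_n)\,\boldsymbol\zeta_n-\frac{\lambda\mathbf u}{N}. \tag{6}$$

By convexity, a vector $\mathbf t\otimes\mathbf w$ with positive entries belongs to $T(\mathbf w)$ if and only if $\mathbf G_N(\mathbf t,\mathbf u)=0$. It is the only element of $T(\mathbf w)$ if, in addition, $\partial\mathbf G_N/\partial\mathbf t$ is nonsingular there. With $\mathbf B=\mathbf I+\mathbf 1\mathbf 1^T$, define

$$G_j(\mathbf t,\mathbf u)=\frac{a_j}{u_j^2}-\frac{\lambda u_j}{N}+\frac{\nu\varepsilon}{16}\big(4\kappa-\sigma(\mathbf B\mathbf t)_j\big). \tag{7}$$

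**Theorem 3.** *The difference $\mathbf G_N-\mathbf G$, which does not depend on $\lambda$, is $o_P(h^2+\varepsilon)$ uniformly over all local weight vectors and all $\mathbf t$ in any bounded set. The same holds for its first derivatives with respect to $t_l$ and $\log u_l$.*

The proof is in Section 5. The last term of (7) is the effect of sampling error, and it vanishes at $\mathbf t=(\sigma_0/\sigma)\mathbf 1$.

By a diagonal argument, there are events of probability tending to one on which the errors in Theorem 3 are deterministically $o(h^2+\varepsilon)$. In the rest of this section we work along an arbitrary sequence of data sets in these events.

### 3.1 The Limit Recursion

Let $r=\sigma_0/\sigma$ and $L=\nu(d+1)(\sigma-\sigma_0)/16$. For $\sigma>\sigma_0$ and $\mathbf q>0$, define

$$\varphi_j(\mathbf q)=r+\frac{1-r}{q_j^2\,q_1\cdots q_d},\qquad \Phi_j(\mathbf q)=q_j\Big((d+1)\varphi_j(\mathbf q)-\sum_l\varphi_l(\mathbf q)\Big). \tag{8}$$

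Let $\mathcal O=\{\mathbf q>0:\Phi(\mathbf q)>0\}$. Define the rescaled update $\Phi_N$ by $T(\mathbf w^*\otimes\mathbf q)=\mathbf w^*\otimes\Phi_N(\mathbf q)$.

**Theorem 4.** *Let $\sigma>\sigma_0$, let $\lambda=o(N^{(d-1)/(d+2)})$, and let $\mathcal Q\subset\mathcal O$ be compact. With probability tending to one, $\Phi_N$ is single-valued and continuously differentiable on $\mathcal Q$. It converges in probability to $\Phi$, uniformly on $\mathcal Q$ together with its first derivatives.*

*Proof.* Put $\mathbf u^*=\mathbf w^*/\sigma$, with corresponding value $\varepsilon^*$. Formula (5) says that $a_j/(u_j^*)^2=L\varepsilon^*$. For $\mathbf u=\mathbf u^*\otimes\mathbf q$ with $\mathbf q$ near $\mathcal Q$, the weights are local for large $N$, and $\lambda u_j/(N\varepsilon)\to0$. Theorem 3 gives

$$\tilde{\mathbf G}_N(\mathbf t,\mathbf q):=\frac{16\,\mathbf G_N(\mathbf t,\mathbf u)}{\sigma\nu\varepsilon}\longrightarrow(d+1)\boldsymbol\varphi(\mathbf q)-\mathbf B\mathbf t,$$

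locally uniformly with first derivatives. The limit vanishes at $\mathbf t(\mathbf q)=(d+1)\mathbf B^{-1}\boldsymbol\varphi(\mathbf q)$. Since $\mathbf B^{-1}=\mathbf I-\mathbf 1\mathbf 1^T/(d+1)$, we have $\mathbf q\otimes\mathbf t(\mathbf q)=\Phi(\mathbf q)$, so $\mathbf t(\mathbf q)>0$.

For large $N$, the map $\mathbf t\mapsto\mathbf t+\mathbf B^{-1}\tilde{\mathbf G}_N(\mathbf t,\mathbf q)$ is a contraction of any fixed small ball about $\mathbf t(\mathbf q)$, uniformly in $\mathbf q$. Hence $\tilde{\mathbf G}_N$ has a positive zero $\mathbf t_N(\mathbf q)\to\mathbf t(\mathbf q)$, at which its derivative in $\mathbf t$ tends to $-\mathbf B$. This zero gives the unique minimizer in (2). The implicit function theorem gives convergence of the derivatives. ∎

The diagonal lies in $\mathcal O$, and $\Phi(z\mathbf 1)=f(z)\mathbf 1$ with

$$f(z)=rz+(1-r)z^{-(d+1)}. \tag{9}$$

This is Newton's method for $z^{d+2}=1$, with its step multiplied by $(d+2)(1-r)$. A wider kernel therefore acts as a longer step. Differentiating (8) shows that the Jacobian at $z\mathbf 1$ acts on the span of $\mathbf 1$ and on its orthogonal complement by the respective scalars

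$$\mu_1(z)=r-\frac{(d+1)(1-r)}{z^{d+2}},\qquad \mu_2(z)=r-\frac{(2d+1)(1-r)}{z^{d+2}}. \tag{10}$$

### 3.2 Convergence Analysis

Consider local fixed points along any subsequence of sample sizes. Theorem 3 with $\mathbf t=\mathbf 1$ gives

$$\frac{a_j}{u_j^2}=\frac{\lambda u_j}{N}+L\varepsilon+o(h^2+\varepsilon),\qquad 1\le j\le d. \tag{11}$$

If $\sigma>\sigma_0$, then, whatever the penalty,

$$h^2\asymp\frac{\lambda}{hN}+\varepsilon\qquad\text{and}\qquad u_j\asymp\frac1h\ \text{ for all }j. \tag{12}$$

The first relation follows from (11) for the coordinate with $u_j=1/h$. It shows that the right side of (11) is at least a positive multiple of $h^2$ for every $j$, which gives the second.

*Proof of Theorem 1.* Since $\varepsilon\ge h^{-d}/N$,

$$h^2+\varepsilon\ge(h^2)^{\frac{d-1}{d+2}}\,\varepsilon^{\frac3{d+2}}\ge h^{-1}N^{-\frac3{d+2}}.$$

The hypothesis on $\lambda$ thus gives $\lambda/(hN)=o(h^2+\varepsilon)$. If $\sigma<\sigma_0$, equation (11) for the smallest coordinate becomes $a_jh^2+|L|\varepsilon=o(h^2+\varepsilon)$, which is impossible. This proves part 1.

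If $\sigma>\sigma_0$, then (12) gives $h^2\asymp\varepsilon$, and (11) becomes $a_j/u_j^2=L\varepsilon(1+o(1))$. Multiplying over $j$ yields

$$(L\varepsilon)^{d+2}=L^2a_1\cdots a_d\,N^{-2}(1+o(1)).$$

Hence $u_j/u_j^*\to1$. Every local fixed point therefore corresponds to a fixed point of $\Phi_N$ tending to $\mathbf 1$.

Now $\Phi(\mathbf 1)=\mathbf 1$, and the eigenvalues of the Jacobian there are

$$\mu_1(1)=1-(d+2)(1-r),\qquad \mu_2(1)=1-2(d+1)(1-r).$$

They satisfy $\mu_2(1)<\mu_1(1)<1$. By Theorem 4 and the inverse function theorem, $\Phi_N$ has exactly one fixed point in a fixed small ball about $\mathbf 1$, for large $N$. This proves part 2.

The Jacobian at this point tends to $D\Phi(\mathbf 1)$. We have $\mu_2(1)>-1$ when $\sigma<\sigma_1$, and $\mu_2(1)<-1$ when $\sigma>\sigma_1$. A fixed point of a continuously differentiable map is stable if the spectral radius of its Jacobian is less than one, and unstable if it exceeds one. This proves part 3. ∎

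*Proof of Theorem 2.* Suppose that, along a subsequence and for some penalties, there are local fixed points that are not unstable. By (12), we may pass to a further subsequence on which

$$\varepsilon/h^2\to\varepsilon_0\ge0,\qquad \lambda u_j/(Nh^2)\to\Lambda_j\ge0.$$

If $\varepsilon_0=0$, then all $\Lambda_j$ are positive. By (11), $a_j/(hu_j)^2\to\Lambda_j+L\varepsilon_0$. Theorem 3 now gives, at the fixed point,

$$\mathbf H_N:=-\frac1{h^2}\frac{\partial\mathbf G_N}{\partial\mathbf t}\to\mathbf H=\frac{\sigma\nu\varepsilon_0}{16}\mathbf B,$$

$$\mathbf D_N:=-\frac1{h^2}\frac{\partial\mathbf G_N}{\partial\log\mathbf u}\to\mathbf D=3\,\mathrm{diag}(\Lambda_j)+L\varepsilon_0(2\mathbf I+\mathbf 1\mathbf 1^T).$$

Fix a large $N$. Let $\mathbf w$ and $\mathbf v\in T(\mathbf w)$ be near the fixed point $\hat{\mathbf w}$, and put $e_j=\log(w_j/\hat w_j)$ and $e_j'=\log(v_j/\hat w_j)$. Expanding $\mathbf G_N=0$ as $\mathbf e,\mathbf e'\to0$ gives

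$$\mathbf H_N(\mathbf e'-\mathbf e)+\mathbf D_N\mathbf e=o(\|\mathbf e\|+\|\mathbf e'\|). \tag{13}$$

If $\varepsilon_0=0$, then $\mathbf H=0$ and $\mathbf D$ is positive definite. For large $N$, (13) forces $\|\mathbf e'\|\ge2\|\mathbf e\|$ in a small neighborhood, so the fixed point is unstable.

If $\varepsilon_0>0$, then $T$ is single-valued and smooth near $\hat{\mathbf w}$. Its Jacobian in logarithmic coordinates tends to $\mathbf I-\mathbf H^{-1}\mathbf D$. The eigenvalues of $\mathbf H^{-1}\mathbf D$ are real. Taking a nonzero $\mathbf e\perp\mathbf 1$, we see that the largest is at least

$$\frac{\mathbf e^T\mathbf D\mathbf e}{\mathbf e^T\mathbf H\mathbf e}\ge\frac{32L}{\sigma\nu}=2(d+1)(1-r)>2.$$

The fixed point is again unstable, a contradiction. ∎

### 3.3 Large Kernel Widths

Instability alone would allow a trajectory to leave and then converge. The next theorem produces trajectories that stay local and never converge. Its proof uses Marotto's idea of a snap-back repeller [18].

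**Theorem 5.** *Let $\sigma\ge6\sigma_0$ and $\lambda=o(N^{(d-1)/(d+2)})$. There is an integer $\ell$, depending only on $d$ and $r$, such that, with probability tending to one, $T^\ell$ has an invariant Cantor set on which it is conjugate to the one-sided shift on two symbols. All trajectories from this set stay within constant factors of $\mathbf w^*$. In particular, the algorithm has infinitely many cycles.*

*Proof.* We first find an orbit of $f$ that leaves $1$ and returns to it exactly. Put $R=(1-r)/r\ge5$ and $z_1=(dR/2)^{1/(d+2)}>1$. From (9), $zf'(z)/f(z)<-1$ on $(0,z_1)$. Also,

$$z_0:=f(z_1)=rz_1(1+2/d)\le2rR^{1/4}.$$

This is an equality for $d=2$. For $d\ge3$, it follows from $(d/2)^{1/(d+2)}\le6/5$. Since $4096r^5\le1-r$ for $r\le1/6$, we obtain $z_0^3\le r(1-r)$. Thus $z_0<1$ and $f(z_0)>(1-r)z_0^{-3}\ge1/r$.

Because $f(4)<1<f(1/r)$, there is $\bar z\in(4,1/r)$ with $f(\bar z)=1$. Because $f(1)<\bar z<f(z_0)$, there is $z'\in(z_0,1)$ with $f(z')=\bar z$.

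Let $\psi$ be the inverse of the restriction of $f$ to $(0,z_1)$. It is defined on $(z_0,\infty)$ and fixes $1$, and its derivative in logarithmic coordinates lies in $(-1,0)$. It therefore maps $[z',\psi(z')]$ into itself, and $\psi^k(z')\to1$.

The Jacobian of $\Phi$ is nonsingular along the corresponding diagonal orbit. Indeed, both numbers in (10) are negative for $z<z_1$, while

$$\bar z\mu_1(\bar z)>\bar z\mu_2(\bar z)=1-(2d+2)(1-r)\bar z^{-(d+1)}>0.$$

Both eigenvalues of the symmetric matrix $D\Phi(\mathbf 1)$ are less than $-2$. The local inverse $\Psi_0$ of $\Phi$ at $\mathbf 1$ is thus a contraction of a small closed ball $V$ about $\mathbf 1$. Choose $k$ so that $\mathbf q'=\psi^k(z')\mathbf 1$ is in the interior of $V$. Then $\mathbf q'\ne\mathbf 1$, and $\Phi^{k+2}$ has a local inverse $\Psi_1$ taking $\mathbf 1$ to $\mathbf q'$.

For large $\ell$, the maps $\Psi_0^\ell$ and $\Psi_1\circ\Psi_0^{\ell-k-2}$ are inverse branches of $\Phi^\ell$ that contract $V$ into disjoint subsets of its interior. They are compositions of finitely many nonsingular local inverses. By Theorem 4, $\Phi_N^\ell$ has two such branches for large $N$. Each infinite sequence of these branches determines one point of $V$, distinct sequences determine distinct points, and $\Phi_N^\ell$ deletes the first symbol. These points form the required set. ∎

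Theorem 5 applies to every sufficiently large fixed $\sigma$. Any threshold $\sigma^*$ beyond which the algorithm converges from all initial weights must therefore tend to infinity in probability.

## 4 EXAMPLES

### 4.1 Logistic and Interaction Problems

Let $\mathbf x$ be uniform on the cube and $P(y=1\mid\mathbf x)=s(\theta_0+\boldsymbol\theta^T\mathbf x)$, with $\theta_1,\dots,\theta_d\ne0$. Then $\partial_jp_+=\theta_jp_+p_-$, and (4) becomes

$$a_j=\theta_j^2\int\big((p_+-p_-)^2+2\gamma p_+p_-\big)>0.$$

The integral does not depend on $j$. Under the conditions of Theorem 1, part 2,

$$\hat w_j/\hat w_l\to|\theta_j|/|\theta_l|\quad\text{in probability.}$$

For instance, take $d=2$ and $g=2x_1+4x_2-3$. Then $M=\tfrac12\sinh1\,\sinh2$ and $\kappa\approx0.361$. The stable window is approximately $0.482<\sigma<0.723$, and the limiting weights are in the ratio $1:2$. Theorem 5 applies to every $\sigma\ge2.9$.

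Next, let $\mathbf x$ be uniform, and suppose that $\partial_jp_+$ vanishes on the faces $x_j=0$ and $x_j=1$. Integration by parts gives

$$a_j=\int(\partial_jp_+)^2\,(p_+^{-2}+p_-^{-2}).$$

This is positive whenever $p_+$ depends on $x_j$. The family includes pure interactions such as $p_+=\frac12+\frac14\prod_j\cos(\pi x_j)$. The limiting weights are proportional to weighted $L^2$ norms of the partial derivatives, much like the gradient weights of [10].

### 4.2 Irrelevant Features

Append $J-d$ features with values in $[0,1]$, each independent of $(\mathbf x,y)$. They may depend on one another. The samples remain independent and identically distributed.

**Theorem 6.** *Under the hypotheses of Theorem 4, suppose also that $\sqrt{N\log(NJ)}=o(\lambda)$. With probability tending to one, the following holds for every $\mathbf w\in\mathbf w^*\otimes\mathcal Q$. The update on all $J$ features sends $(\mathbf w,\mathbf 0)$ to $(T(\mathbf w),\mathbf 0)$. Near $(\mathbf w,\mathbf 0)$, it is continuous and gives zero weight to every appended feature.*

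The conditions on $\lambda$ can be met when $d\ge5$ and $\log J=o(N^{(d-4)/(d+2)})$. The fixed point $\hat{\mathbf w}$, its stability window, and the Cantor set then persist in the presence of superpolynomially many irrelevant features.

*Proof.* At $(\mathbf t\otimes\mathbf w,\mathbf 0)$, the derivative of the objective in an appended coordinate $j$ is $\lambda-F_j$, where

$$F_j=\sum_ns(-\sigma\mathbf t^T\boldsymbol\zeta_n)\,\bar z_{nj}.$$

Condition on the labels and the first $d$ features. This fixes $\boldsymbol\zeta_n$ and $P_{ni}$. Both sums in (1) are normalized, so $F_j$ has mean zero. Changing feature $j$ of sample $i$ changes $F_j$ by at most $2+\sum_{n\ne i}P_{ni}$. By Lemma 2 below, this is uniformly bounded with probability tending to one. On that event, McDiarmid's inequality [19] bounds the conditional probability of $|F_j|>\lambda/2$ by $2\exp(-\lambda^2/(CN))$.

For bounded $\mathbf t$ and $\mathbf q\in\mathcal Q$, the function $F_j$ has a Lipschitz constant that is polynomial in $N$. A union bound over $j$ and a net of polynomial size gives $|F_j|<\lambda$ throughout. Hence $(T(\mathbf w),\mathbf 0)$ satisfies the optimality conditions, with a strictly positive derivative in every appended coordinate. By convexity and Theorem 4, it is the only minimizer. The implicit function theorem in the first $d$ coordinates, together with these strict inequalities, gives the assertion for nearby weights. ∎

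## 5 ANALYSIS OF THE MARGINS

This section proves Theorem 3. We allow $\mathbf u$ to be complex, so that the bounds on derivatives will follow from Cauchy's estimates. Let $U=u_1\cdots u_d$ and

$$\Omega=\{\mathbf u\in\mathbb C^d:\ |\arg u_j|\le\pi/4,\ \ |u_j|\ge N^{\delta/2},\ \ |U|\le N^{1-\delta/2}\}.$$

Put $h=\max_j|u_j|^{-1}$, $\varepsilon=U/N$, and $\Theta=h+|\varepsilon|^{1/2}$. Since $d\ge2$, we have $N|\varepsilon|\ge h^{-2}$, and therefore

$$N^{-1/2}\le\Theta^2,\qquad \Theta\le2N^{-\delta/4}. \tag{14}$$

All estimates below are uniform over $\Omega$, and $N$ is large.

For two points of the cube, let $\boldsymbol\Delta=\mathbf x'-\mathbf x$, $\tau_j=u_j|\Delta_j|$, and

$$K(\mathbf x,\mathbf x')=Ue^{-\sum_j\tau_j},\qquad K^*(\mathbf x,\mathbf x')=|U|e^{-\frac12\sum_j|\tau_j|}.$$

The product of $K$ with any fixed polynomial in $\boldsymbol\tau$ is $O(K^*)$. Also, $K^*\le|U|$, and its integral in either variable is at most $4^d$. We measure closeness to the boundary by

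$$\omega_j(\mathbf x)=\exp\big(-|u_j|\min(x_j,1-x_j)/8\big),\qquad \omega=\sum_j\omega_j.$$

Then $\int\omega=O(h)$. Since $\omega_j(\mathbf x)\le\omega_j(\mathbf x')e^{|\tau_j|/8}$, we also have

$$\int K^*(\mathbf x,\mathbf x')\,\omega(\mathbf x)\,d\mathbf x=O(\omega(\mathbf x')). \tag{15}$$

For a class $c=\pm1$, define

$$A_c(\mathbf x)=\int K\,p_c(\mathbf x')\,d\mathbf x',\qquad \mathbf m_c(\mathbf x)=\frac1{A_c(\mathbf x)}\int K\,\boldsymbol\tau\,p_c(\mathbf x')\,d\mathbf x'.$$

We have $\int K\,d\mathbf x'=\prod_j(2-e^{-u_jx_j}-e^{-u_j(1-x_j)})$, and each factor has modulus between $1/2$ and $4$. Thus $|A_c|$ is bounded away from zero. Comparison with the integrals over $\mathbb R^d$ gives

$$A_c=2^dp_c+O(h+\omega),\qquad \mathbf m_c=\mathbf 1+O(h+\omega). \tag{16}$$

We first compute the contribution of the densities.

**Lemma 1.** *The vector $\mathbf b=\mathbf m_--\mathbf m_+$ satisfies $\mathbf b=O(h^2+h\omega)$ and*

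$$\int(p_+-p_-)\,b_j=2a_j/u_j^2+o(h^2).$$

*Proof.* Let $Q$ denote integration in $\mathbf x'$ against $K/\int K$, and write $\mathrm{Cov}(F,F')=Q(FF')-QF\,QF'$. Then

$$m_{c,j}=Q\tau_j+\mathrm{Cov}(\tau_j,p_c)/Qp_c,\qquad Qp_c=p_c(\mathbf x)+O(h).$$

On the whole line, the density $\frac u2e^{-u|\Delta|}$ has $k$th absolute moment $k!/u^k$. Comparing with it gives

$$\Gamma_j:=\mathrm{Cov}(\tau_j,\Delta_j)=O(h\omega_j),\qquad \mathrm{Cov}(\tau_j,\Delta_j^2)=(4+O(\omega_j))/u_j^2.$$

Expand $p_c(\mathbf x')$ to second order at $\mathbf x$. Since $Q$ is a product measure, terms not containing $\Delta_j$ have zero covariance with $\tau_j$. For $l\ne j$, we have $\mathrm{Cov}(\tau_j,\Delta_j\Delta_l)=\Gamma_jQ\Delta_l=O(h^2\omega_j)$. The Taylor remainder contributes $o(h^2)$, by uniform continuity of the second derivatives. The term $Q\tau_j$ is common to the two classes, so

$$b_j=-\Gamma_j\,\partial_jg+\frac2{u_j^2}\left(\frac{\partial_j^2p_-}{p_-}-\frac{\partial_j^2p_+}{p_+}\right)+O(h^2\omega_j)+o(h^2). \tag{17}$$

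This proves the first claim and accounts for the first term of (4).

The function $\Gamma_j$ depends only on $x_j$ and changes sign under $x_j\mapsto1-x_j$. For $x_j\le1/2$, we may replace $[0,1]$ by $[0,\infty)$ with error $O(e^{-1/(4h)})$. On the half-line,

$$Q\Delta_j=\frac{1+u_jx_j}{u_j(2e^{u_jx_j}-1)}=\frac{1+u_jx_j}{u_j}\sum_{k\ge1}2^{-k}e^{-ku_jx_j},\qquad \Gamma_j=-u_j\frac{\partial}{\partial u_j}Q\Delta_j.$$

Hence $\int_0^\infty Q\Delta_j\,dx_j=\gamma/u_j^2$ and $\int_0^\infty\Gamma_j\,dx_j=2\gamma/u_j^2$, with an exponentially small contribution from $x_j>1/2$.

The function $(p_+-p_-)\partial_jg$ is Lipschitz. In its integral against $\Gamma_j$, it can be replaced by its value on the nearer of the faces $x_j=0,1$, with error $O(h^3)$. It follows that

$$-\int\Gamma_j(p_+-p_-)\partial_jg=\frac{2\gamma}{u_j^2}\int\partial_j\big((p_+-p_-)\partial_jg\big)+O(h^3).$$

This is the second term of (4). ∎

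For the sampling error, we use the notation of stochastic domination [20]. Write $X\prec Y$, or $X=O_\prec(Y)$, if for all $\eta,D>0$ we have $P(\|X\|>N^\eta Y)\le N^{-D}$ for large $N$, uniformly in $\mathbf u$. Our bounds $Y$ are deterministic and at least $N^{-C}$. We use two standard facts.

**(a)** If $X$ and $Y$ have polynomial Lipschitz constants in $\log\mathbf u$, then $X\prec Y$ holds simultaneously over $\Omega$. This follows from a union bound over a net.

**(b)** Let $F$ be a polynomially bounded function of the samples. If replacing any one sample by an independent copy changes $F$ by $O_\prec(Y)$, then $F-EF\prec\sqrt N\,Y$. Indeed, let $F^{(i)}$ be the value after replacing sample $i$. Burkholder's inequality [21] for the Doob martingale, followed by the inequalities of Minkowski and Jensen, gives

$$\|F-EF\|_{L^k}^2\le C_k\sum_i\|F-F^{(i)}\|_{L^k}^2\qquad(k\ge2).$$

Markov's inequality with large $k$ completes the argument.

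**Lemma 2.** *Simultaneously over $\Omega$, we have $\max_n\|\boldsymbol\zeta_n\|\prec\Theta$ and*

$$\frac1N\sum_n\zeta_{nj}=\frac{2a_j}{u_j^2}+\frac{\kappa\nu\varepsilon}2+o_P(\Theta^2),\qquad \frac1N\sum_n\boldsymbol\zeta_n\boldsymbol\zeta_n^T=\frac{\nu\varepsilon}4\mathbf B+o_P(\Theta^2). \tag{18}$$

*With probability tending to one, $\sum_{n\ne i}P_{ni}\le C$ for all $i$ and all real $\mathbf u\in\Omega$.*

*Proof.* **Step 1: Decomposition.** For $Z'=(\mathbf x',y')$, let

$$\alpha_c(\mathbf x,Z')=\frac{I(y'=c)K}{A_c(\mathbf x)}-1,\qquad \boldsymbol\beta_c(\mathbf x,Z')=\frac{I(y'=c)K\,(\boldsymbol\tau-\mathbf m_c(\mathbf x))}{A_c(\mathbf x)}.$$

As functions of $Z'$, both have mean zero, size $O(|U|)$, and second absolute moment $O(|U|)$. Let $\alpha_{c,n}$ and $\boldsymbol\beta_{c,n}$ be their averages at $(\mathbf x_n,Z_i)$ over $i\ne n$. Bernstein's inequality [19] gives

$$\alpha_{c,n}\prec\Theta,\qquad \boldsymbol\beta_{c,n}\prec\Theta,\qquad \frac1N\sum_nK^*(\mathbf x_n,\mathbf x_i)\le C+O_\prec(\Theta). \tag{19}$$

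By (a), these bounds hold simultaneously over $\Omega$. The last claim of the lemma follows, because

$$P_{ni}=\frac{K(\mathbf x_n,\mathbf x_i)}{(N-1)A_{y_i}(\mathbf x_n)(1+\alpha_{y_i,n})}.$$

The kernel average of $\boldsymbol\tau$ over class $c$, omitting sample $n$, is exactly $\mathbf m_c(\mathbf x_n)+\boldsymbol\beta_{c,n}/(1+\alpha_{c,n})$. Therefore

$$\boldsymbol\zeta_n=y_n\mathbf b(\mathbf x_n)+\boldsymbol\xi_n+\boldsymbol\chi_n+O_\prec(\Theta^3), \tag{20}$$

where

$$\boldsymbol\xi_n=-y_n\sum_cc\,\boldsymbol\beta_{c,n},\qquad \boldsymbol\chi_n=y_n\sum_cc\,\alpha_{c,n}\boldsymbol\beta_{c,n}.$$

In particular, $\boldsymbol\zeta_n\prec\Theta$. Since $\mathbf b=O(h)$, Hoeffding's inequality, Lemma 1, and (14) give

$$\frac1N\sum_ny_nb_j(\mathbf x_n)=\frac{2a_j}{u_j^2}+o(h^2)+O_\prec(\Theta^3),\qquad \frac1N\sum_n\|\mathbf b(\mathbf x_n)\|\prec\Theta^2. \tag{21}$$

**Step 2: Quadratic terms.** Under the density $ue^{-2u|\Delta|}$ on the line, $u|\Delta|-1$ has mean $-1/2$ and second moment $1/2$. Together with (16), this gives

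$$E_{Z'}[\alpha_c\boldsymbol\beta_c]=\frac U{4^dp_c(\mathbf x)}\Big(-\tfrac12\mathbf 1+O(h+\omega)\Big),\qquad E_{Z'}[\boldsymbol\beta_c\boldsymbol\beta_c^T]=\frac U{4^dp_c(\mathbf x)}\Big(\tfrac14\mathbf B+O(h+\omega)\Big). \tag{22}$$

Also, $\boldsymbol\beta_+\boldsymbol\beta_-^T=0$ identically. Given $Z_n$, a product of terms from two different neighbors has mean zero. By (3),

$$4^{-d}\int\frac{(p_+-p_-)^2}{p_+p_-}=\kappa\nu,\qquad 4^{-d}\int\frac{(p_++p_-)^2}{p_+p_-}=\nu.$$

Integrating (22) over $Z_n$ thus gives

$$E\boldsymbol\chi_n=\frac{\kappa\nu\varepsilon}2\mathbf 1+O(h|\varepsilon|),\qquad E\,\boldsymbol\xi_n\boldsymbol\xi_n^T=\frac{\nu\varepsilon}4\mathbf B+O(h|\varepsilon|). \tag{23}$$

Replace $Z_i$ by an independent copy $Z_i'$. For $n\ne i$, the averages $\alpha_{c,n}$ and $\boldsymbol\beta_{c,n}$ change by $O\big((K^*(\mathbf x_n,\mathbf x_i)+K^*(\mathbf x_n,\mathbf x_i'))/N\big)$. By (19), these changes sum to $O_\prec(1)$. The terms $\boldsymbol\chi_i$ and $\boldsymbol\xi_i\boldsymbol\xi_i^T$ are themselves $O_\prec(\Theta^2)$. Hence the sample averages of $\boldsymbol\chi_n$ and $\boldsymbol\xi_n\boldsymbol\xi_n^T$ change by $O_\prec(\Theta/N)$. By (b) and (14), they differ from their expectations by $O_\prec(\Theta^3)$.

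**Step 3: The linear term.** The average of $\boldsymbol\xi_n$ is the average, over $n\ne i$, of $\mathbf W(Z_n,Z_i)$, where

$$\mathbf W(Z,Z')=-yy'K\,(\boldsymbol\tau-\mathbf m_{y'}(\mathbf x))/A_{y'}(\mathbf x).$$

This kernel has mean zero in $Z'$. Its Hoeffding projection onto $Z'$ is

$$\mathbf W_1(Z')=E_Z\mathbf W(Z,Z')=-y'\int\frac{(p_+-p_-)(\mathbf x)}{A_{y'}(\mathbf x)}\,K\,(\boldsymbol\tau-\mathbf m_{y'}(\mathbf x))\,d\mathbf x.$$

Substitute (16), freeze the densities at $\mathbf x'$, and extend the integral to $\mathbb R^d$. By (15), the total error is $O(h+\omega(\mathbf x'))$. The resulting integral vanishes, because

$$\int_{\mathbb R}ue^{-u|\Delta|}(u|\Delta|-1)\,d\Delta=0.$$

Thus $\mathbf W_1$ is bounded, has mean zero, and has second absolute moment $O(h)$. By Bernstein's inequality and (14), its sample average is $O_\prec(\sqrt{h/N})=O_\prec(\Theta^{5/2})$.

Now let $\mathbf F=N^{-1}\sum_n(\boldsymbol\xi_n-\mathbf W_1(Z_n))$, which has mean zero. The terms of $\mathbf F$ that involve $Z_i$ add up to

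$$\frac1N\Big(\boldsymbol\xi_i+\frac1{N-1}\sum_{n\ne i}\mathbf W(Z_n,Z_i)-\mathbf W_1(Z_i)\Big).$$

Since $\mathbf W=O(K^*)$, Bernstein's inequality conditional on $Z_i$ shows that this is $O_\prec(\Theta/N)$. By (b), $\mathbf F\prec\Theta^3$. Hence

$$\frac1N\sum_n\boldsymbol\xi_n\prec\Theta^{5/2}. \tag{24}$$

**Step 4: Conclusion.** Fact (a) applies to the averages in (21) and in Steps 2 and 3, since their only denominators are the $A_c$. By (14), an error $O_\prec(\Theta^{5/2})$ is $o_P(\Theta^2)$. Averaging (20) now gives the first formula in (18). By (19)–(21), the averages of $\boldsymbol\zeta_n\boldsymbol\zeta_n^T$ and $\boldsymbol\xi_n\boldsymbol\xi_n^T$ differ by $O_\prec(\Theta^3)$, which gives the second. ∎

*Proof of Theorem 3.* Let $\mathbf t$ range over a ball in $\mathbb C^d$. With probability tending to one, $|\alpha_{c,n}|\le1/2$ and $|\sigma\mathbf t^T\boldsymbol\zeta_n|\le1$ throughout $\Omega$. On this event, $\mathbf G_N-\mathbf G$ is holomorphic in the interior of its domain. Insert $s(-z)=\frac12-\frac z4+O(|z|^3)$ into (6). Lemma 2 gives $\mathbf G_N-\mathbf G=o_P(\Theta^2)$ uniformly.

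If $\sigma\mathbf u$ is local, the polydisc about $\mathbf u$ with radii $u_j/2$ lies in $\Omega$ for large $N$. On this polydisc, $\Theta^2$ is comparable to the value of $h^2+\varepsilon$ at the center. Cauchy's estimates give the claims about derivatives. ∎

The objective in (2) is interpreted in [1] as an upper bound on the leave-one-out error of the rule that classifies a sample by the sign of its margin. The decomposition (20) also determines this error.

**Theorem 7.** *Under the conditions of Theorem 1, part 2, the fraction of samples with $\hat{\mathbf w}^T\bar{\mathbf z}_n(\hat{\mathbf w})<0$ tends to $1/2$ in probability.*

*Proof.* The margin is $\sigma\mathbf 1^T\boldsymbol\zeta_n$. For weights within constant factors of $\mathbf w^*$, we have $\Theta^2\asymp\varepsilon$. By (20) and (21), the average of $|\mathbf 1^T(\boldsymbol\zeta_n-\boldsymbol\xi_n)|/\sqrt\varepsilon$ tends to zero uniformly over these weights.

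For a bounded Lipschitz function $\phi$, let $F=N^{-1}\sum_n\phi(\mathbf 1^T\boldsymbol\xi_n/\sqrt\varepsilon)$. As in Step 2, replacing one sample changes $F$ by $O_\prec(1/(N\sqrt\varepsilon))$. By (a) and (b), $F-EF\prec U^{-1/2}$ uniformly.

Given $Z_n$ with $\mathbf x_n$ in the open cube, $\mathbf 1^T\boldsymbol\xi_n/\sqrt\varepsilon$ is a sum of independent centered terms of size $O(\sqrt\varepsilon)$. By (22), its variance tends to $4^{-d-1}d(d+1)(p_+^{-1}+p_-^{-1})(\mathbf x_n)$. The central limit theorem applies along every deterministic sequence of such weights, so $EF$ converges uniformly. Hence the empirical distribution of the rescaled margins at $\hat{\mathbf w}$ converges in probability to a mixture of nondegenerate centered normal distributions. This limit is symmetric and has no atom at zero. ∎

## 6 DISCUSSION

This work started from a property of the algorithm in [1]: the same vector serves as a set of regression coefficients and as a set of inverse bandwidths. In small neighborhoods, an individual margin is mostly noise, as Theorem 7 shows. The logistic regression responds to the small mean of the margins relative to their variance. Part of that mean is the bias of a ratio estimator, computed in (23). This bias has the same order as the variance, which is why the critical widths do not depend on $N$. The remaining part carries the relevances $a_j$. The weights can therefore estimate a meaningful quantity even though the margins classify no better than chance.

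The results have a definite scope. They classify local fixed points, and do not exclude fixed points with some bounded weights or with only a few neighbors per sample. In particular, they do not contradict the experiments of [1], which use widths such as $2$ and $5$ on samples of moderate size. We have not determined whether the default initialization $\mathbf w=\mathbf 1$ reaches $\hat{\mathbf w}$, or what happens at the two endpoints of the window. The Cantor set of Theorem 5 is repelling, so that theorem does not describe a typical initialization. All statements are asymptotic, and we report no numerical experiments.

Within this scope, the kernel width changes the bandwidths at the local solution only by a constant factor. Its main role is to set the step length of the recursion. Local learning and stable convergence are compatible when $4\kappa/(d+1)<\sigma<4\kappa/d$, and widening the kernel beyond this range makes every local solution unstable.
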